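# The Cost of Unreliable Clients in Federated Learning: Round Complexity and Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with unreliable clients, each upload is corrupted with constant probability in each round. Ma et al. observed that plain averaging then benefits from computing more between uploads. We ask whether this remains true under the best possible defense. Let $N$ be the number of rounds that accelerated gradient descent takes on a smooth convex loss, and suppose that the samples of $S$ of the $M$ clients must be pooled to keep this pace. We prove that $O(N\log(2+S)+\log M)$ rounds suffice, for arbitrary heterogeneity and arbitrary corruptions of any fixed probability below $1/2$. With exact gradients, unreliability therefore costs a constant factor and an additive $\log M$, and this additive term is necessary. The defense turns corrupted uploads into an exactly unbiased aggregate. Conversely, once $S$ exceeds a fixed power of $N\log M$, every protocol needs $\Omega(N\log S)$ rounds, even if the clients are identical and uploads are only erased.

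## I. Introduction

Federated learning (FL) trains a shared model through rounds of local computation and central aggregation [1]. The server cannot inspect the clients, so faulty or malicious uploads can mislead it. When a fixed fraction of heterogeneous clients is malicious, a nonzero final error is unavoidable [2].

Ma et al. [3] studied a different threat, in which every client is unreliable with probability $p$ in every round. No client can be trusted throughout, but each is honest most of the time. Their bound for plain averaging, and their experiments, indicate that unreliability raises the best number $\tau$ of local steps. They also proposed a detector, DeepSA, that judges an upload against the same client's earlier uploads. The detector comes without a convergence guarantee. These two contributions suggest a question: *if the server makes the best possible use of each client's history, how many rounds does unreliability cost, and does it still call for more local computation?*

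Existing results do not answer it. The work in [4] aggregates over a time window and converges, without acceleration, to a neighborhood of the optimum. The work in [5] allows changing Byzantine identities for homogeneous data, but its rate has no linear speedup in $M$ at a constant fault rate. Repeating every upload and voting removes all errors, at the price of a factor $\log(MN)$ in rounds. For general bit protocols on a noisy star network, a factor $\log M/\log\log M$ is necessary [6].

We show that the answer depends on the amount of local computation. Our contributions are as follows.

- We design an aggregation rule that is exactly unbiased under arbitrary corruptions. Its variance and cost depend on how fast each client's upload changes over time, and not on $M$, the dimension, or the differences between clients.
- We use it to prove the bound $O(N\log(2+S)+\log M)$. For convex losses and one exact gradient per round, we determine the round complexity up to a factor depending only on $p$.
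- We prove the lower bound $\Omega(N\log S)$ for large $S$, allowing arbitrary local steps and messages of unlimited size. Hence the need for more local computation found in [3] is not peculiar to plain averaging.

Section II gives preliminaries and Section III the system model. Section IV states the bounds, and Section V presents the defense. Sections VI and VII discuss related works and conclude. The main proofs are in the appendices. Table I lists the notation.

**Table I. Main notation**

| Notation | Description |
|---|---|
| $M$ | Number of clients |
| $p$ | Probability that a client is unreliable in a round |
| $\tau$ | Gradient evaluations per client per round |
| $\beta,\ \mu$ | Smoothness and strong convexity parameters |
| $\Theta$ | Bound on the norm of an optimal model |
| $\delta$ | Gradient divergence at the initial model |
| $\sigma^2$ | Variance of a stochastic gradient |
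| $\varepsilon$ | Target accuracy |
| $R^*$ | Least number of rounds that achieves accuracy $\varepsilon$ |

## II. Preliminaries for Federated Learning

Client $i\in\{1,\dots,M\}$ has a loss $F_i:\mathbb R^d\to\mathbb R$. The goal is to minimize
$$F(w)=\frac1M\sum_{i=1}^M F_i(w),$$
starting from $w=0$. A bar denotes an average over clients.

Each client accesses its loss through a stochastic gradient oracle. A call at $w$ uses fresh independent randomness and returns a vector with mean $\nabla F_i(w)$ and mean squared deviation at most $\sigma^2$.

**Definition 1.** The clients have *initial gradient divergence* at most $\delta\in[0,\infty]$ if
$$\frac1M\sum_{i=1}^M\|\nabla F_i(0)-\nabla F(0)\|^2\le\delta^2 .$$

The value $\delta=\infty$ means unrestricted heterogeneity.

## III. System Models

### A. Protocols

In a round, the server first sends each client a message over a reliable downlink. Each client then makes at most $\tau$ adaptive oracle calls and prepares an upload. All parties may use memory and randomness, and clients communicate only with the server. After the last round, the server outputs a model $\hat w$.

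Our lower bounds allow messages of any size. Our protocol broadcasts a model or a request to resend, and each upload is one vector in $\mathbb R^d$.

### B. Adversary Model

After the uploads are prepared, each client is *unreliable* with probability $p$, independently of the other clients and of the past. An adversary may replace the upload of an unreliable client by anything, or leave it unchanged. The client's memory is unaffected, and the server is not told who was unreliable. The adversary knows the losses and everything that has happened so far, but not future random choices.

The attack of [3], which replaces an upload $w_i$ by $\alpha w_i+n_i$, is a special case. We say that an upload is *erased* if it is replaced by $0$.

## IV. Convergence Analysis

**Assumption 1.**

1. Every $F_i$ is convex and $\beta$-smooth.
2. $F$ is $\mu$-strongly convex for some $\mu\in[0,\beta]$.
3. $F$ has a minimizer $w^*$ with $\|w^*\|\le\Theta$.
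4. The initial gradient divergence is at most $\delta$.

All parameters are known to the protocol. Let $R^*$ be the least $R$ such that, in every dimension, some $R$-round protocol achieves $F(\hat w)-F(w^*)\le\varepsilon$ with probability at least $2/3$, for all admissible losses, oracles and adversaries. Define
$$N=\sqrt{\frac\beta\mu}\,\ln\Big(1+\sqrt{\frac{\mu\Theta^2}{\varepsilon}}\Big),\qquad S=\frac{\sigma^2N}{\tau\beta\varepsilon},\qquad H=\ln\Big(1+\min\Big\{M,\frac{\delta}{\beta\Theta}\Big\}\Big),$$
with the limiting value $N=\sqrt{\beta\Theta^2/\varepsilon}$ when $\mu=0$.

The quantity $N$ is the iteration count of accelerated gradient descent [7]. For $\mu=0$ and reliable clients, accelerated minibatch SGD has error $O(\beta\Theta^2/R^2+\sigma\Theta/\sqrt{M\tau R})$ after $R$ rounds [8]. It therefore takes $O(N)$ rounds whenever $S\le M$. Thus $S$ counts the clients whose samples must be pooled, and $S=M$ corresponds to full linear speedup.

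### A. Bounds on the Number of Rounds

**Theorem 1.** *Let $0<p<1/2$, $\varepsilon\le\beta\Theta^2$ and $S\le M$. For an absolute constant $C$,*
$$R^*\le\frac{C}{(1-2p)^2}\,\big(N\ln(2+S)+H\big).$$

*Proof.* See Appendix A. ∎

The proof uses only that each client is unreliable with conditional probability at most $p$ given the past. The probabilities may therefore differ between clients, and faults within a round may be arbitrarily correlated.

**Theorem 2.** *Let $0<p<1/2$ and $\varepsilon\le\beta\Theta^2/784$. There are $c_p,C_p>0$, depending only on $p$, such that the following hold.*

1. *For all $\mu$, $\sigma$ and $\tau$, we have $R^*\ge H/(4\ln(4/p))$.*
2. *If $\mu=0$ and $\tau=1$, then $R^*\ge N/28$.*
3. *If $\mu=0$, $M\ge3$ and $(C_pN\ln M)^7\le S\le M$, then for every $\tau$,*
$$R^*\ge c_pN\ln S .$$
*This holds even when all clients have the same loss and the same oracle distribution.*

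*In all three parts the adversary needs only to erase uploads.*

*Proof.* See Appendix B. ∎

Part 2 is the known fault-free bound, included for completeness.

### B. Discussions on the Bounds

Here $\asymp$ denotes equality up to factors depending only on $p$.

**Proposition 1.** *Let $0<p<1/2$, $\mu=\sigma=0$, $\tau=1$ and $\varepsilon\le\beta\Theta^2/784$. Then*
$$R^*\asymp\sqrt{\frac{\beta\Theta^2}{\varepsilon}}+\ln\Big(1+\min\Big\{M,\frac\delta{\beta\Theta}\Big\}\Big).$$

*Proof.* Combine Theorem 1 at $S=0$ with parts 1 and 2 of Theorem 2. ∎

So the logarithm of $M$ is paid once, although about $pM$ uploads may be false in every round. For bounded $\delta$, the number of rounds stays bounded as $M\to\infty$.

**Proposition 2.** *Under the hypotheses of part 3 of Theorem 2, $R^*\asymp N\ln S+H$. In particular, $R^*\asymp N\ln M$ when $S=M$.*

*Proof.* Combine Theorem 1 with parts 1 and 3 of Theorem 2. ∎

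These results answer the question of Section I. Put $\tau_1=\sigma^2N/(\beta\varepsilon)$, so that $S=\tau_1/\tau$. A reliable system finishes in $O(N)$ rounds as soon as $\tau\ge\tau_1/M$. At $\tau=\tau_1/M$, a large unreliable system needs a factor $\ln M$ more rounds, whatever its defense. At $\tau\ge\tau_1$, it finishes in $O(N+H)$ rounds.

**Proposition 3.** *If $p\ge1/2$ and $\varepsilon<\beta\Theta^2/2$, no number of rounds suffices.*

*Proof.* Give all clients the loss $\frac\beta2(w-\Theta)^2$, or give all of them $\frac\beta2(w+\Theta)^2$. The adversary runs a copy of each client with the other loss and the same incoming messages. In each round it substitutes the copy's upload with overall probability $1/2$. The server's view has the same law in both cases, and no model is $\varepsilon$-optimal for both. ∎

## V. Defensive Mechanism Design

Suppose that client $i$ holds a vector $y_i$ and resends it on request, and that the server wants $\bar y$. A constant number of repetitions leaves a constant fraction of the $y_i$ wrong. Our mechanism does not try to correct them all. It limits their effect using each client's history, and then cancels the remaining bias by random audits.

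### A. Voting and Screening

Fix $\lambda\in(0,1/2]$ and put
$$\Gamma=\frac2{\lambda^2},\qquad q=\frac1{\Gamma^2(1+\Gamma)^2},\qquad I=-\frac12\ln\big(4p(1-p)\big)\ge\frac{(1-2p)^2}{2}.$$
Let $n=1$ if $p\le q$, and $n=\lceil\ln(1/q)/I\rceil$ otherwise.

A *vote* lasts $n$ rounds. Its result $\tilde y_i$ is the vector received from client $i$ in more than half of these rounds, or $0$ if there is none. Let $U$ count the client's unreliable rounds and let $z=(1-p)/p$. Then
$$\Pr(U\ge n/2)\le z^{-n/2}(1-p+pz)^n=e^{-In}.\tag{1}$$
Hence $\tilde y_i\ne y_i$ has conditional probability at most $q$ given the past.

For each client, the server stores a reference vector $h_i$ and a radius $r_i>0$. A *screening step* takes a vote and then updates every client by
$$(h_i,r_i)\leftarrow\begin{cases}(\tilde y_i,\ r_i/\Gamma)&\text{if }\|\tilde y_i-h_i\|\le\Gamma r_i\quad\text{(accept)},\\ (h_i,\ \Gamma r_i)&\text{otherwise}\quad\text{(reject)}.\end{cases}$$
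We measure the quality of the stored state by
$$\Psi=\frac1M\sum_{i=1}^M\max\Big\{r_i,\ \frac{\|y_i-h_i\|^2}{r_i}\Big\}.\tag{2}$$
This potential appears only in the analysis.

### B. Audited Aggregation

**Algorithm 1: Audited Aggregation on the Server Side**

*Require:* a tolerance $\rho>0$ and the stored pairs $(h_i,r_i)$.

1. Replace every $r_i$ by $r_i+\rho$, and set $j=1$.
2. (Stage $j$.) Perform screening steps, at least one, until $\bar r\le\rho$. Record the current average $\bar h$ as $\bar h^{(j)}$.
3. Toss a fresh coin. With probability $\lambda$, increase $j$ by one and go to line 2. Otherwise set $J=j$.
4. Keep the pairs $(h_i,r_i)$ for the next call, and return
$$g=\bar h^{(1)}+\sum_{j=2}^J\lambda^{1-j}\big(\bar h^{(j)}-\bar h^{(j-1)}\big).$$

Line 2 tests the average radius, so the server does not wait until every client has been verified. This is why its cost does not grow with $M$.

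**Theorem 3.** *Run Algorithm 1 on adaptively chosen vectors $y_{i,t}$, $t=1,\dots,T$, with deterministic tolerances satisfying $\rho_t\ge\rho_{t-1}/2$. Let $\Psi_{\rm init}$ be the potential of the initial state with respect to vectors $y_{i,0}$. Put*
$$V_t=\frac1M\sum_i\|y_{i,t}-y_{i,t-1}\|^2,\qquad Q=\frac{\mathbb E\Psi_{\rm init}}{\rho_1}+T+\sum_{t=1}^T\frac{\mathbb EV_t}{\rho_t^2},$$
*and assume $Q<\infty$. Against every adversary:*

1. *Given the history at the start of call $t$, including the $y_{i,t}$, the output $g_t$ has mean exactly $\bar y_t$.*
2. *$\sum_{t=1}^T\mathbb E\|g_t-\bar y_t\|^2/\rho_t^2\le2\lambda Q$.*
3. *The expected total number of screening steps is at most $T/(1-\lambda)+4\lambda^2Q$.*

*Proof.* See Appendix C. ∎

### C. Training Procedure

We feed these estimates to Nesterov's method. Let $A_0=0$. Define $A_t>A_{t-1}$, $a_t$ and $\gamma_t$ by
$$a_t=A_t-A_{t-1},\qquad\gamma_t=1+\mu A_t,\qquad4\beta a_t^2=A_t\gamma_t .$$
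Let $T$ be the first index with $A_T\ge10\Theta^2/\varepsilon$, and set
$$\rho_t^2=\frac{\beta\Theta^2}{TA_t},\qquad\lambda=\frac1{100(2+S)}.$$

A *minibatch gradient* is the average of $b\tau$ oracle answers at one point, collected over $b$ rounds. Here $b=1$ if $\sigma=0$, and $b=3360$ otherwise. The last sampling round also serves as the first voting round.

The server initializes $(h_i,r_i)$ as described in Appendix A and sets $w_0=z_0=0$. For $t=1,\dots,T$, it broadcasts
$$x_t=\frac{A_{t-1}\gamma_tw_{t-1}+a_t\gamma_{t-1}z_{t-1}}{A_{t-1}\gamma_t+a_t\gamma_{t-1}}.\tag{3}$$
Client $i$ computes a fresh minibatch gradient $y_{i,t}$ at $x_t$. The server obtains $g_t$ from Algorithm 1 with tolerance $\rho_t$ and updates
$$w_t=x_t-\frac{g_t}\beta,\qquad z_t=\frac{\gamma_{t-1}z_{t-1}+\mu a_tx_t-a_tg_t}{\gamma_t}.\tag{4}$$
The output is $w_T$.

**Remark 1.** For $\sigma=0$, Appendix A allows any $\lambda\le1/200$ and bounds the expected number of rounds after initialization by $(1+4\lambda)nT$. Since $q\ge\lambda^8/21$, for small $p$ we may take $\lambda=(21p)^{1/8}$ and $n=1$. The cost is then $1+O(p^{1/8})$ rounds per iteration, uniformly in $M$.

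## VI. Related Works

### A. Adversarial Models and Lower Bounds

For a fixed Byzantine set, [2] proves an error floor under heterogeneity, and [9] obtains acceleration by treating robust aggregation as an inexact gradient oracle. Our model extends [3] to arbitrary replacements. The Markov faults of [4] can persist for many rounds, which our model does not cover.

Rajagopalan and Schulman [10] simulate any bit protocol over a noisy network with overhead logarithmic in the degree. Braverman et al. [6] show that on a star the optimal overhead has order $\log M/\log\log M$. Their lower bound concerns one-bit messages. It does not imply part 3 of Theorem 2, where messages are unlimited and the task is convex optimization.

That data-dependent erasures can bias a single round of estimation is classical [11]; see [12] for recent minimax results. Our argument sustains the effect over many rounds against clients that keep sampling and resending. It then reduces to lower bounds for parallel optimization. Lemma 1 is a version of those known bounds [13]–[15].

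### B. Defensive Mechanisms

Comparing uploads with history appears in [3], [4] and in centered clipping [16]. Expanding and contracting a radius follows the zooming quantizers of [17]. Removing bias by randomly truncating a telescoping sum is a standard Monte Carlo technique [18], [19]. Paying for estimator variance with Bregman divergences is familiar from accelerated variance reduction [20].

The closest defense is that of [5], which applies a truncated multilevel estimator over minibatch sizes to reduce Byzantine bias for homogeneous data. Our levels instead verify the same uploads more thoroughly. Together with the potential (2) and the stopping rule on the average radius, this gives zero bias at constant expected cost for heterogeneous clients.

## VII. Conclusion

With enough local computation, unreliable clients cost a constant factor and one additive logarithm in the number of rounds. When a large system relies on pooling samples, they cost a logarithmic factor that no defense can remove.

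We have not shown that the factor $\ln S$ is necessary for $S<(C_pN\ln M)^7$, and the multiplicative lower bound is proved only for $\mu=0$. Our constants are large and unoptimized, and we report no experiments. Plain repetition may well be faster at practical values of $M$.

## Appendix A. Proof of Theorem 1

### 1) Parameters

We have $A_1=1/(4\beta-\mu)\le1/(3\beta)$, so $T\ge2$. For $t\ge2$, let $\theta=a_t/A_t$. Since $1/A_t=(1-\theta)/A_{t-1}\le(1-\theta)(4\beta-\mu)$,
$$\theta^2=\frac{1/A_t+\mu}{4\beta}\le1-\frac34\theta .$$
Thus $\theta\le3/4$ and $A_t\le4A_{t-1}$. Consequently $\rho_t\ge\rho_{t-1}/2$ and $A_T\le40\Theta^2/\varepsilon$.

Next,
$$\sqrt{A_t}-\sqrt{A_{t-1}}\ge\frac{a_t}{2\sqrt{A_t}}=\frac{\sqrt{\gamma_t}}{4\sqrt\beta}\ge\frac{1+\sqrt{\mu A_t}}{6\sqrt\beta}.$$
The concave function $\phi(u)=\sqrt\beta\int_0^u(1+\sqrt\mu s)^{-1}ds$ therefore satisfies $\phi(\sqrt{A_t})\ge t/6$. Also $N=\phi(\Theta/\sqrt\varepsilon)\ge\ln2$. Since $A_{T-1}<10\Theta^2/\varepsilon$, we get $T\le1+6\sqrt{10}\,N\le21N$.

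The minibatch variance is at most $v=\sigma^2/(b\tau)$, and
$$\sum_{t=1}^T\frac v{\rho_t^2}\le\frac{vT^2A_T}{\beta\Theta^2}\le\frac{840\,TS}b\le\frac{TS}4.\tag{5}$$

### 2) Initialization

Each client computes a minibatch gradient $y_{i,0}$ at $x_0=0$. Note that $n=O((1-2p)^{-2}\ln(1/\lambda))$.

If $\delta\le M\beta\Theta$, start from $h_i=0$ and $r_i=\rho_1$. We have $\|\nabla F(0)\|\le\beta\Theta$ and $\rho_1^2\ge\beta^2\Theta^2/T$. With (5), this gives
$$\frac{\mathbb E\Psi}{\rho_1}\le1+\frac{\delta^2+\beta^2\Theta^2+v}{\rho_1^2}\le Z:=T\Big(2+S+\frac{\delta^2}{\beta^2\Theta^2}\Big).$$
Perform $\lceil\ln Z/(2\ln(1/\lambda))\rceil$ screening steps. By Lemma 4 in Appendix C, $\mathbb E\Psi_{\rm init}\le\rho_1$.

If $\delta>M\beta\Theta$, take one vote of length $\lceil\ln(10M)/I\rceil$, and set $h_i=\tilde y_i$ and $r_i=\rho_1$. By (1), all results are correct with probability at least $0.9$, and then $\Psi_{\rm init}=\rho_1$. In this case all expectations below are conditional on that event.

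Either way, initialization takes $O((1-2p)^{-2}(H+\ln T+\ln(2+S)))$ rounds.

### 3) One iteration

Let $\xi_t=g_t-\nabla F(x_t)$. By Theorem 3 and induction on $t$, all iterates have finite second moments, and $\xi_t$ has mean zero given the history before iteration $t$. Write $\mathbb E_t$ for expectation given that history, and define
$$\Phi_t=A_t\big(F(w_t)-F(w^*)\big)+\frac{\gamma_t}2\|z_t-w^*\|^2,$$
$$D_t=F(w_{t-1})-F(x_t)-\langle\nabla F(x_t),w_{t-1}-x_t\rangle .$$

Smoothness gives
$$\mathbb E_tF(w_t)\le F(x_t)-\frac1{2\beta}\mathbb E_t\|g_t\|^2+\frac1\beta\mathbb E_t\|\xi_t\|^2.\tag{6}$$
Let $\hat z=(\gamma_{t-1}z_{t-1}+\mu a_tx_t)/\gamma_t$. By (4) and convexity of the squared norm,
$$\frac{\gamma_t}2\mathbb E_t\|z_t-w^*\|^2\le\frac{\gamma_{t-1}}2\|z_{t-1}-w^*\|^2+\frac{\mu a_t}2\|x_t-w^*\|^2-a_t\langle\nabla F(x_t),\hat z-w^*\rangle+\frac{A_t}{8\beta}\mathbb E_t\|g_t\|^2.\tag{7}$$
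By (3), $a_t(\hat z-x_t)=A_{t-1}(x_t-w_{t-1})$. Strong convexity then gives
$$-a_t\langle\nabla F(x_t),\hat z-w^*\rangle\le a_t\Big(F(w^*)-F(x_t)-\frac\mu2\|x_t-w^*\|^2\Big)+A_{t-1}\big(F(w_{t-1})-F(x_t)-D_t\big).$$
Insert this in (7) and add $A_t$ times (6):
$$\mathbb E_t\Phi_t\le\Phi_{t-1}-A_{t-1}D_t-\frac{A_t}{4\beta}\mathbb E_t\|g_t\|^2+\frac{A_t}\beta\mathbb E_t\|\xi_t\|^2.\tag{8}$$

### 4) The negative terms pay for the audits

Let $W_t=\frac1M\sum_i\|\nabla F_i(x_t)-\nabla F_i(x_{t-1})\|^2$ and $X=\sum_t\mathbb EW_t/\rho_t^2$. Since $x_1=x_0$, we have $W_1=0$.

Each $F_i$ is convex and $\beta$-smooth, so
$$\|\nabla F_i(w)-\nabla F_i(x)\|^2\le2\beta\big(F_i(w)-F_i(x)-\langle\nabla F_i(x),w-x\rangle\big).$$
Passing through the point $w_{t-1}=x_{t-1}-g_{t-1}/\beta$, we obtain for $t\ge2$
$$W_t\le\big(\sqrt{2\beta D_t}+\|g_{t-1}\|\big)^2\le6\beta\Big(D_t+\frac{\|g_{t-1}\|^2}{4\beta}\Big).$$
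Sum (8), using $A_{t-1}\ge A_t/4$ for $t\ge2$, $A_t/\beta=\Theta^2/(T\rho_t^2)$ and $\Phi_0\le\Theta^2/2$:
$$\frac{\mathbb E\Phi_T}{\Theta^2}+\frac X{24T}\le\frac12+\frac1T\sum_t\frac{\mathbb E\|\xi_t\|^2}{\rho_t^2}.\tag{9}$$

Successive sampling errors are orthogonal, so $\mathbb EV_t\le2\mathbb EW_t+4v$. This also holds for $t=1$ under the conditioning of step 2, where $\mathbb EV_1\le v+v/0.9$. By (5), $Q\le(2+S)T+2X$.

Next, $\mathbb E\|\xi_t\|^2\le\mathbb E\|g_t-\bar y_t\|^2+v/M$. By Theorem 3 and (5), the right side of (9) is at most
$$\frac12+\frac{2\lambda Q}T+\frac S{4M}\le\frac34+\frac1{50}+\frac X{50T}.$$
Here we used only $\lambda\le1/(100(2+S))$ and $S\le M$. It follows that $\mathbb E\Phi_T\le\Theta^2$, $X\le48T$ and $\lambda Q\le T/2$.

Thus $\mathbb E[F(w_T)-F(w^*)]\le\varepsilon/10$. By Theorem 3, the expected number of screening steps is at most $(1+4\lambda)T$. The expected number of rounds after initialization is therefore at most
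$$(b-1)T+(1+4\lambda)nT=O\big((1-2p)^{-2}N\ln(2+S)\big).$$
Stop the protocol if it exceeds ten times this bound. By Markov's inequality, an early stop and an error above $\varepsilon$ each have probability at most $0.1$. Including initialization, the success probability is at least $0.7$. ∎

## Appendix B. Proof of Theorem 2

### 1) Proof of part 1

The two losses in Proposition 3 show that $R^*\ge1$. Put $m_j=\frac12(p/4)^j$. We show that $R$ rounds do not suffice if
$$\gamma:=m_R\ge\max\big\{\sqrt{10/M},\ \beta\Theta/(3\delta)\big\}.\tag{10}$$

Draw a uniform sign $\omega$. Given $\omega$, draw independent pairs $(b_i,\Lambda_i)\in\{\pm1\}\times\{0,\dots,R\}$ with
$$\Pr(b_i=s,\ \Lambda_i\ge j)=m_j+\omega s\gamma\qquad(s=\pm1,\ 0\le j\le R).$$
Client $i$ has exact gradients of
$$F_i(w)=\frac\beta2w^2-\frac{\beta\Theta}{3\gamma}b_iw,\qquad w\in\mathbb R,$$
and its first $\Lambda_i$ uploads are erased. The adversary can produce these erasures round by round, because
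$$\Pr(\Lambda_i\ge j\mid\Lambda_i\ge j-1,b_i,\omega)\le\frac{m_j+\gamma}{m_{j-1}-\gamma}\le\frac{2m_j}{m_{j-1}/2}=p .$$

For $j<R$, we have $\Pr(b_i=s,\Lambda_i=j)=m_j-m_{j+1}$. Also $\Pr(\Lambda_i=R)=2m_R$, and in that case the server receives nothing from client $i$. None of these probabilities depends on $\omega$. Hence $\hat w$ is independent of $\omega$, and $\Pr(\omega\hat w\le0)\ge1/2$.

By Chebyshev's inequality and (10), $|\bar b-2\omega\gamma|\le\gamma$ with probability at least $0.9$. On this event $\omega w^*\in[\Theta/3,\Theta]$. The divergence is at most $\beta\Theta/(3\gamma)\le\delta$, so the instance is then admissible. With probability at least $0.4$, the instance is admissible and the error is at least $\beta\Theta^2/18>\varepsilon$. Some admissible instance therefore has failure probability at least $0.4$.

Thus (10) fails at $R=R^*$, which gives $\min\{M,\delta/(\beta\Theta)\}\le40(4/p)^{2R^*}$. Since $R^*\ge1$ and $4/p>8$, we conclude that $H\le4R^*\ln(4/p)$.

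### 2) Parallel optimization and proof of part 2

**Lemma 1** (cf. [13]–[15]). *Let $k\ge2$, $K\ge1$ and $d=k+\lceil4608k^3\ln(20k^2K)\rceil$. There is a random convex $\beta$-smooth $F$ on $\mathbb R^d$, with a minimizer of norm at most $\Theta$ and with $\|\nabla F\|\le B:=\beta\Theta k^{-3/2}$ everywhere, that has the following property. Every randomized algorithm making $k-1$ successive batches of at most $K$ exact gradient queries has error at least $\beta\Theta^2/(192k^2)$ with probability at least $0.9$.*

*Proof.* Let $u_1,\dots,u_k$ be a uniformly random orthonormal family, and let $\chi=1/(12k^{3/2})$. Define
$$f_j(x)=\max\Big\{2\|x\|-3,\ \max_{l\le j}\big(\langle u_l,x\rangle-4l\chi\big)\Big\},\qquad G_j(x)=\min_y\Big\{f_j(y)+\frac{\|y-x\|^2}\chi\Big\}.$$
The function $f_j$ is convex and $2$-Lipschitz. Its Moreau envelope $G_j$ is therefore convex, $2$-Lipschitz and $(2/\chi)$-smooth, has the same minimizers, and satisfies $f_j-\chi\le G_j\le f_j$. The minimizing $y$ lies within $\chi$ of $x$, so $\nabla G_j(x)$ depends only on $f_j$ in that ball.

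Evaluating at $-k^{-1/2}\sum_lu_l$ gives $\min G_k\le-k^{-1/2}$. Every minimizer has norm at most $3/2$.

Call $x$ *$j$-good* if $\|x\|>4$, or if $|\langle u_l,x\rangle|\le\chi$ for all $l\ge j$. Then $f_k=f_j$ within distance $\chi$ of $x$. Indeed, the norm term dominates in the first case, and piece $j$ dominates all later pieces in the second. Hence $\nabla G_k(x)=\nabla G_j(x)$.

Consider the run in which batch $j$ is answered using $G_j$, and regard the output as batch $k$. Batch $j$ depends only on the algorithm's randomness and on $u_1,\dots,u_{j-1}$. Given these, each $u_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. For $\|x\|\le4$,
$$\Pr(|\langle u_l,x\rangle|>\chi)\le2e^{-(d-k)\chi^2/32}.$$
By a union bound over at most $k^2K$ pairs, with probability at least $0.9$ every point of every batch $j$ is $j$-good. This run then coincides with the run on $G_k$, and its output satisfies $G_k(\hat x)\ge-(4k+2)\chi\ge-\frac12k^{-1/2}$.

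The rescaling $F(w)=\frac18\beta\Theta^2\chi\,G_k(2w/\Theta)$ gives all the stated bounds. ∎

From now on $\mu=0$ and $k=\lfloor N/14\rfloor$. Since $N\ge28$, we have $k\ge2$, $k\ge N/28$ and $\beta\Theta^2/(192k^2)>\varepsilon$.

Give every client the loss of Lemma 1. With $\tau=1$, exact gradients and no corruption, a round is one batch of $M$ queries. This proves part 2.

### 3) Proof of part 3

We construct an oracle and an adversary for which about $\ln S$ rounds can be simulated by a single batch. Set
$$\nu=\frac p6,\qquad\ell=\Big\lfloor\frac{\ln S}{14\ln(1/\nu)}\Big\rfloor,\qquad R=(k-1)\ell,\qquad m=\lceil\log_2(10MR)\rceil,\qquad\gamma=\frac{\nu^\ell}m .$$
For large $C_p$ we have $\ell\ge1$. Give every client the loss $F$ of Lemma 1 with $K=M2^{m\ell}$.

**The oracle.** A call at $x$ is *active* with probability $1/\tau$, and otherwise returns $0$. An active call draws a uniform coordinate $\iota\in\{1,\dots,d\}$ and a sign $\zeta$ with
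$$\Pr(\zeta\mid\iota)=\tfrac12\big(1+\gamma\zeta\,\partial_\iota F(x)/B\big).\tag{11}$$
It returns $(\tau dB/\gamma)\,\zeta e_\iota$, where $e_\iota$ is the coordinate vector.

The mean is $\nabla F(x)$ and the second moment is $\tau d^2B^2/\gamma^2$. Since $\sigma^2=\tau S\beta^2\Theta^2/N^3$, the oracle is admissible if
$$(N/k)^3d^2m^2\nu^{-2\ell}\le S .$$
We have $N\le M$ and $\ell\le\ln M$, so $m=O(\ln M)$ and $d=O(N^3\ln^2M)$. The left side is thus $O((N\ln M)^6S^{1/7})$, which is at most $S$ for large $C_p$.

**An auxiliary process.** Fix an $R$-round protocol. Give each client $m$ *slots* in each round. The slots have independent *lengths* $\Lambda\in\{0,\dots,\ell\}$ with
$$\Pr(\Lambda\ge j)=\nu^j/m\qquad(1\le j\le\ell).$$
A slot of round $s$ *covers* rounds $s,\dots,s+\Lambda-1$. A client's upload is erased exactly when one of its slots covers the current round.

The first $m$ active calls of a client in a round use its slots in order, and each draws $\iota$ uniformly. If the slot has length less than $\ell$, the sign is fair. If it has length $\ell$, the call is *informative*, and its sign has law $\frac12(1+\zeta\,\partial_\iota F(x)/B)$. Any further active calls follow (11).

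This process appears to commit to erasures in advance, which the adversary cannot do. The next lemma shows that the adversary can nevertheless reproduce its law. The *history* consists of the protocol's random choices, messages, queries and answers, together with the erasure indicators. It excludes the lengths.

**Lemma 2.** *For every $F$, some adversary that only erases uploads makes the history of the real execution have the same law as that of the auxiliary process.*

*Proof.* When a slot is used, its length is independent of the history so far and equals $\ell$ with probability $\gamma$. The answer therefore has the conditional law (11).

It remains to show that, given the history just before the erasures of round $s$, these erasures are independent across clients and have probabilities $\pi_i\le p$. The adversary then erases the upload of an unreliable client $i$ with probability $\pi_i/p$, and all transition laws agree.

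As a function of the lengths, the likelihood of this history is proportional to
$$\prod_{c}L_c^{\mathbf 1\{\Lambda_c=\ell\}}\cdot\mathbf 1\{\text{the lengths produce the observed erasures before round }s\}.$$
Here $L_c=1+\zeta\,\partial_\iota F(x)/B\in[0,2]$ for a used slot $c$, and $L_c=1$ for an unused one. This expression factorizes over clients, which proves independence.

For one client, the posterior is a product law $\tilde P$ conditioned on the observed erasures. With $\eta_c=\gamma(L_c-1)\in[-\gamma,\gamma]$,
$$\tilde P(\Lambda_c\ge j)=\frac{\nu^j/m+\eta_c}{1+\eta_c}\qquad(1\le j\le\ell).$$
Recall that $\gamma\le\nu^j/m$ for $j\le\ell$. Treating the two signs of $\eta_c$ separately gives, for all $j\ge1$,
$$\tilde P(\Lambda_c\ge j)\le\frac{2\nu^j}m,\qquad\tilde P(\Lambda_c\ge j+1)\le2\nu\,\tilde P(\Lambda_c\ge j).\tag{12}$$

If $s=1$ or round $s-1$ was not erased, only slots of round $s$ can cover round $s$. Past erasures do not constrain these slots, so $\pi_i\le2\nu$.

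Otherwise, order the slots chronologically. Condition further on the identity of the first slot $c$ that covers round $s-1$, and on the lengths of all earlier slots. Say that $c$ belongs to round $s'$. This information determines all erasures before round $s$: rounds $s',\dots,s-1$ are erased, and previous rounds depend only on earlier slots. It constrains $c$ only through $\Lambda_c\ge s-s'$, and it does not constrain later slots.

Earlier slots cannot cover round $s$. By (12), slot $c$ covers it with probability at most $2\nu$, and some later slot covers it with probability at most $\sum_{j\ge1}m\cdot2\nu^j/m\le4\nu$. Hence $\pi_i\le6\nu=p$. ∎

**Lemma 3.** *Except on an event of probability at most $0.1$, the auxiliary process can be simulated exactly with $k-1$ batches of at most $K$ exact gradient queries.*

*Proof.* Draw in advance the protocol's randomness, the activity indicators, the lengths, the coordinates and the fair signs. None of these depends on $F$. Abort if some client has more than $m$ active indicators in some round. This has probability at most $MR/(m+1)!\le MR\,2^{-m}\le0.1$.

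Split the rounds into $k-1$ blocks of length $\ell$, and suppose that the history before a block has been simulated. Once a client makes an informative call in the block, all its uploads from that round to the end of the block are erased. By induction on the rounds, everything the server receives and sends in the block can therefore be computed without a new gradient query.

Given these messages, a client's behavior in the block is determined by the signs of its at most $m\ell$ informative calls. Enumerating the possible signs gives fewer than $2^{m\ell}$ points at which the client could make such a call. Query all these points, for all clients, in one batch. Then draw the informative signs in order from their correct laws, which completes the block. ∎

By Lemmas 1 and 3, the auxiliary process has error above $\varepsilon$ with probability at least $0.8$ for the random $F$, and hence for some fixed $F$. By Lemma 2, the same holds for a real execution. Therefore $R^*>(k-1)\ell\ge c_pN\ln S$. ∎

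## Appendix C. Proof of Theorem 3

**Lemma 4.** *The potential (2) has the following properties.*

1. *$\bar r\le\Psi$ and $\|\bar h-\bar y\|^2\le\bar r\,\Psi$.*
2. *Replacing each $y_i$ by $y_i'$ and each $r_i$ by $r_i+\rho$ increases $\Psi$ by at most $\rho+\frac1{M\rho}\sum_i\|y_i'-y_i\|^2$.*
3. *Given the past, the expected potential after a screening step is at most $\lambda^2\Psi$.*

*Proof.* Write $s_i=\|y_i-h_i\|$. The bound $\bar r\le\Psi$ is immediate, and Cauchy–Schwarz gives $\bar s^2\le\bar r\cdot\frac1M\sum_is_i^2/r_i$. This proves part 1. Part 2 follows from
$$\frac{(s+\Delta)^2}{r+\rho}\le\frac{s^2}r+\frac{\Delta^2}\rho .$$

For part 3, fix a client. Let $\psi=\max\{r,s^2/r\}$, and let $\psi^+$ be its value after the step.

- If the vote is correct and accepted, then $\psi^+=r/\Gamma\le\psi/\Gamma$.
- If it is correct and rejected, then $s>\Gamma r$, so $\psi^+=s^2/(\Gamma r)=\psi/\Gamma$.
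- If it is wrong and rejected, then $\psi^+\le\Gamma\psi$.
- If it is wrong and accepted, the new distance is at most $s+\Gamma r$, so $\psi^+\le\Gamma(s+\Gamma r)^2/r\le\Gamma(1+\Gamma)^2\psi$.

Hence $\mathbb E\psi^+\le\big(\Gamma^{-1}+q\Gamma(1+\Gamma)^2\big)\psi=\lambda^2\psi$. Averaging over clients proves the claim. ∎

### 1) One stage

Suppose that a stage starts with potential $\Psi'$ and takes $L$ screening steps. By part 3 of Lemma 4, the potential after step $k$, multiplied by $\mathbf 1\{L\ge k\}$, has expectation at most $\lambda^{2k}\Psi'$. If $L>k\ge1$, this potential is at least $\bar r>\rho$. Hence $\Pr(L>k)\le\lambda^{2k}\Psi'/\rho$, and
$$\mathbb EL\le1+\frac{\lambda^2}{1-\lambda^2}\cdot\frac{\Psi'}\rho.\tag{13}$$
The potential is a nonnegative supermartingale and $L\ge1$. By optional stopping, its expectation at the end of the stage is at most $\lambda^2\Psi'$.

### 2) One call

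Condition on the history at the start of the call. Let $P$ be the potential after line 1, and $\Psi_j$ the potential after stage $j$. Each further stage is entered with probability $\lambda$, so
$$\mathbb E\big[\Psi_j\mathbf 1\{J\ge j\}\big]\le\lambda^{3j-1}P.\tag{14}$$

Let $c_j$ be the indicator of continuing after stage $j$. Put $\omega_j=\lambda^{1-j}\mathbf 1\{J\ge j\}$, and let $\Delta_j=\bar h^{(j)}-\bar y$ for $j\le J$ and $\Delta_j=0$ otherwise. Summation by parts gives
$$g-\bar y=\sum_{j\ge1}(\omega_j-\omega_{j+1})\Delta_j=\sum_{j\ge1}\omega_j\Big(1-\frac{c_j}\lambda\Big)\Delta_j .$$
The coin $c_j$ is tossed after $\omega_j\Delta_j$ is determined. The summands are therefore martingale differences, whatever the adversary does.

By the stopping rule and part 1 of Lemma 4, $\|\Delta_j\|^2\le\rho\Psi_j$ for $j\le J$. By (14), the second moments of the summands add up to at most
$$\frac{1-\lambda}\lambda\sum_{j\ge1}\lambda^{2-2j}\,\rho\,\lambda^{3j-1}P=\lambda\rho P .$$
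The series thus converges in $L^2$, and
$$\mathbb Eg=\bar y,\qquad\mathbb E\|g-\bar y\|^2\le\lambda\rho P.\tag{15}$$
The final potential satisfies
$$\mathbb E\Psi_J\le(1-\lambda)\sum_{j\ge1}\lambda^{3j-1}P\le\lambda^2P.\tag{16}$$
By (13) and (14), the expected number of screening steps in the call is at most
$$\sum_{j\ge1}\Big(\lambda^{j-1}+\frac{\lambda^2}{1-\lambda^2}\cdot\frac{\lambda^{3j-3}P}\rho\Big)\le\frac1{1-\lambda}+\frac{2\lambda^2P}\rho.\tag{17}$$

### 3) All calls

Let $P_t$ be the value of $P$ in call $t$, and put $u_t=\mathbb EP_t/\rho_t$. Part 2 of Lemma 4, (16) and $\rho_{t-1}\le2\rho_t$ give
$$u_1\le\frac{\mathbb E\Psi_{\rm init}}{\rho_1}+1+\frac{\mathbb EV_1}{\rho_1^2},\qquad u_t\le2\lambda^2u_{t-1}+1+\frac{\mathbb EV_t}{\rho_t^2}\quad(t\ge2).$$
Since $2\lambda^2\le1/2$, we obtain $\sum_tu_t\le2Q$. The three claims now follow from (15) and (17). ∎
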